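# The least number of terms in a sum approximation of the Dirichlet process with large precision

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Ewens sampling formula; Gaussian quadrature; Laguerre polynomial; Lévy measure; lower bound; random probability measure; total variation distance.

*MSC 2020:* Primary 60G57; secondary 62G99, 41A55.

*Abstract:* A finite sum can replace the Dirichlet process in a hierarchical model when the two priors give nearly the same marginal density to $n$ observations. The author determines how many terms the best sum needs if this is to hold for every kernel. The base distribution is nonatomic, the precision $\alpha$ and the sample size tend to infinity, and $\log n=o(\alpha)$. Matching lower bounds and constructions locate the answer to within $o(\alpha)$. When $n=\alpha^\beta$ with $1/2<\beta<1$, it is $\alpha$ times a harmonic number, except at a sequence of critical exponents, where the limiting error is found explicitly. When $n/\alpha\to\infty$, it is $\alpha\{\log(n/\alpha)+\log\log\alpha+\gamma-\log4\}$, where $\gamma$ is Euler's constant. For $n=\alpha$, about $\alpha\log\log\alpha$ terms are necessary and sufficient, whereas the stick-breaking truncation needs about $\alpha\log\alpha$.

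## 1. INTRODUCTION

The Dirichlet process of Ferguson (1973) has infinitely many atoms, and many algorithms replace it by a finite sum. Ishwaran & Zarepour (2002) set out a general class of such sums and examined two of its members: the truncation of the stick-breaking series of Sethuraman (1994), and the prior with symmetric Dirichlet weights. They assessed both through the $\mathcal L_1$ distance between marginal densities, using bounds that do not depend on the kernel of the model. We ask how far such bounds can be improved by choosing the sum as well as possible.

### 1.1. Finite sums and their accuracy.

Let $H$ be a nonatomic distribution on a Polish space and let $\mathcal P$ be a $\mathrm{DP}(\alpha H)$ process. The sums in question are

$$\mathcal P_N(\cdot)=\sum_{k=1}^Np_k\,\delta_{Z_k}(\cdot),\tag{1}$$

where the $Z_k$ are iid $H$ and independent of the random probability vector $(p_1,\dots,p_N)$.

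For a random probability measure $Q$, let $d_n(Q)\in[0,1]$ be the total variation distance between the laws of a sample $Y_1,\dots,Y_n$ from $Q$ and from $\mathcal P$. If each $X_i$ is drawn from a kernel $f(\cdot\mid Y_i)$, the resulting marginal densities $m_Q$ and $m_\infty$ of $(X_1,\dots,X_n)$ satisfy

$$\sup_f\int|m_Q-m_\infty|=2\,d_n(Q).$$

Indeed, no kernel increases the distance, and the supremum is approached by kernels that report which cell of a fine finite partition contains $Y_i$. Thus $2d_n$ is the best kernel-free bound. Write $\Delta(\alpha,n,N)$ for the infimum of $d_n$ over all sums (1). For fixed $0<\varepsilon<1$, write $N_\varepsilon(\alpha,n)$ for the least $N$ with $\Delta(\alpha,n,N)\le\varepsilon$.

Two estimates are available. The stick-breaking truncation has $d_n\le n\{\alpha/(\alpha+1)\}^{N-1}$ (see Ishwaran & James 2001; Campbell, Huggins, How & Broderick 2019), so about $(\alpha+1)\log n$ terms suffice. On the other hand, a sample from $\mathcal P$ has about $\alpha\log(1+n/\alpha)$ distinct values, and $N$ cannot be much smaller than this. Nguyen, Huggins, Masoero, Mackey & Broderick (2020) use this argument, and we know of no stronger published lower bound that covers all sums. The two estimates differ substantially when $\alpha$ is large, a regime that Catalano & Lavenant (2024) also single out as critical for stick-breaking. For $n=\alpha$ they leave $N_\varepsilon$ anywhere between orders $\alpha$ and $\alpha\log\alpha$.

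### 1.2. Outline and contributions of the paper.

We close this gap. All limits are taken along sequences with

$$\alpha\to\infty,\qquad n\to\infty,\qquad\log n=o(\alpha).\tag{2}$$

The last condition ensures that the number of distinct values fluctuates by $o(\alpha)$. Put

$$t=\frac n\alpha,\qquad q=\frac t{1+t},\qquad a=\sqrt{1+t},\qquad\rho=\frac{a-1}{a+1},\qquad h_m=\sum_{j=1}^m\frac1j,$$

with $h_0=0$. Apart from critical sample sizes, the best possible error falls from one to zero at

$$N=\alpha\{h_m+\log a+o(1)\},\qquad m=\Big\lfloor\frac{\log\alpha}{2\log(1/\rho)}\Big\rfloor .$$

Section 2 gives the lower bound (Theorem 1). It applies to every random measure supported on $N$ points, whether or not it has the form (1). Section 3 constructs sums (1) that attain it (Theorem 2). Section 4 evaluates the threshold, finds the limiting error at the critical sample sizes (Theorem 3), and compares the result with the two standard sums. Proofs are in the Appendix.

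Our methods draw on the literature on unseen species. Lower bounds on the number of species through moment problems and Gaussian quadrature go back to Harris (1959); see also Chao (1984), Mao & Lindsay (2007) and Daley & Smith (2016). Linear statistics built from orthogonal polynomials, and their duality with moment matching, are central to Wu & Yang (2019) and to Polyanskiy & Wu (2019), who also use complex analysis. Ferreira Pinto & Harms (2024) and Wang (2026) study tests of support size, the latter obtaining the worst-case sample size up to a constant factor. Here a constant factor in $n$ can move the threshold by a multiple of $\alpha$, so the statistic and the construction have to match in their constants. We achieve this by rescaling the Laguerre polynomials by the factor $a=\sqrt{1+n/\alpha}$.

## 2. A LOWER BOUND FOR ALL FINITE SUMS

### 2.1. Samples of random size.

Let $\nu_0(dx)=x^{-1}e^{-x}dx$ and $\psi_j(z)=e^{-z}z^j/j!$. For a measure $\nu$ on $(0,\infty)$, write $|\nu|$ for its mass and set

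$$\lambda_j(\nu)=\int\psi_j(tx)\,d\nu(x),\qquad\lambda_j^0=\lambda_j(\nu_0)=q^j/j\quad(j\ge1).$$

Take $T\sim\mathrm{Gamma}(\alpha)$ and $S\mid T\sim\mathrm{Poisson}(tT)$, independently of the random measure and its sample. Let $C_j$ be the number of values that occur exactly $j$ times among $Y_1,\dots,Y_S$.

The atom sizes of the gamma process $T\mathcal P$ form a Poisson process with intensity $\alpha\nu_0$. An atom of size $x$ is sampled a Poisson$(tx)$ number of times. Under $\mathcal P$, therefore, the $C_j$ are independent Poisson$(\alpha\lambda_j^0)$ variables. Given $S=\sum_jjC_j=n$, they are the cluster counts of a sample of size $n$. This is the familiar conditioning relation for the Ewens formula (Arratia, Barbour & Tavaré 2003).

### 2.2. A Laguerre statistic.

Let $L_m(y)=\sum_i\binom mi(-y)^i/i!$ be the Laguerre polynomials, which are orthonormal for $e^{-y}dy$ on $(0,\infty)$.

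LEMMA 1. *For each $t>0$ and $m\ge1$, there are numbers $r_0=1,r_1,r_2,\dots$ such that*

(i) $\sum_{j\ge0}r_j\psi_j(tx)=e^{-(a-1)x}L_m(ax)^2$ *for all* $x\ge0$;

(ii) $|r_j|\le\rho^{-2m}$ *for all* $j$;

(iii) $\sum_{j\ge1}r_j^2\lambda_j^0\le2(\rho^{-2m}+\log a)$;

(iv) $\sum_{j\ge1}(1-r_j)\lambda_j^0=h_m+\log a$.

Consider $U=\sum_{j\ge1}(1-r_j)C_j$. By (i), each atom of the sampled measure contributes at most one to the mean of $U$, whatever its weight. By (iv), the mean under $\mathcal P$ is $\alpha(h_m+\log a)$. Parts (ii) and (iii) control the fluctuations.

THEOREM 1. *Assume* (2) *and fix $\delta>0$. Let $m\ge1$ be integers, possibly varying with $\alpha$, such that $\alpha\rho^{2m}\to\infty$. If $Q$ is almost surely supported on at most*

$$N\le\alpha(h_m+\log a-\delta)$$

*points, then $d_n(Q)\to1$.*

## 3. SUMS THAT ATTAIN THE BOUND

### 3.1. Sums from finite Lévy measures.

Let $\nu$ be a finite nonzero measure on $(0,\infty)$. Take a Poisson process $\{x_k\}$ with intensity $\alpha\nu$, give each point an independent Poisson$(tx_k)$ mark, and condition the marks to sum to $n$. If there are at most $N$ points, use the weights $x_k/\sum_lx_l$ in (1), padded with zeros. Otherwise use the weights $(1,0,\dots,0)$. Call the resulting sum $\mathcal P_N^\nu$, and note that it depends on $n$.

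Put $D_j(\nu)=\{\lambda_j(\nu)-\lambda_j^0\}^2/\lambda_j^0$. Let $d(\mu,\mu')$ denote the total variation distance between the Poisson laws with means $\mu$ and $\mu'$.

LEMMA 2. *Assume* (2). *Let $\nu$, which may vary with $\alpha$, satisfy $|\nu|=o(\alpha)$, and let $N\ge\alpha(|\nu|+\delta)$ for a fixed $\delta>0$.*

(a) *If $\alpha\sum_{j\ge1}D_j(\nu)\to0$, then $d_n(\mathcal P_N^\nu)\to0$.*

(b) *Suppose that for a fixed $J\ge 1$ we have $\alpha\sum_{j\ne J}D_j(\nu)\to0$, $\alpha\lambda_J^0\to\mu$ and $\alpha\lambda_J(\nu)\to\mu'$, where $0<\mu,\mu'<\infty$. Then $\limsup d_n(\mathcal P_N^\nu)\le d(\mu,\mu')$.*

It remains to find measures of small mass for which the $D_j$ are small.

### 3.2. Quadrature of the gamma Lévy measure.

For $m\ge1$ and $0<w\le1$, define

$$G=(1-w)L_{m-1}+wL_m,\qquad\kappa_{m,w}=1+\frac{2(1-w)}{w\binom{2m}m}.$$

LEMMA 3. *The polynomial $G$ has $m$ simple positive zeros $y_i$. There are weights $\omega_i>0$, the Gauss–Laguerre weights when $w=1$, such that $\nu_{m,w}=\sum_i(\omega_i/y_i)\delta_{y_i}$ has mass $h_{m-1}+w/m$ and*

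$$\int x^jd\nu_{m,w}=(j-1)!\quad(1\le j<2m),\qquad\int x^{2m}d\nu_{m,w}=(2m-1)!\,\kappa_{m,w}.$$

*For fixed $m$ and $w$, as $t\to0$,*

$$\sum_{j\ne2m}D_j(\nu_{m,w})=O(t^{2m+1}),\qquad\lambda_{2m}(\nu_{m,w})\sim\kappa_{m,w}\lambda^0_{2m}.\tag{3}$$

These measures suffice when $m$ is bounded. When $m$ grows, we take $w=1$ and rescale the rule by the same factor $a$ as in Lemma 1:

$$\nu_m^{(t)}=\sum_{i=1}^m\frac{\omega_i}{y_i}\,e^{(1-1/a)y_i}\,\delta_{y_i/a}.$$

LEMMA 4. *For all $t>0$ and $m\ge1$,*

$$|\nu_m^{(t)}|\le h_m+\log a,\qquad\sum_{j\ge1}D_j(\nu_m^{(t)})\le1024\,t(1+t)\,m^2\rho^{2m}.$$

The factor $t(1+t)$ is too costly when $t$ is very large. In that case we keep a finite part of $\nu_0$ unchanged and apply the rule only to the remainder.

THEOREM 2. *Assume* (2) *and fix $\delta>0$. Let $m\ge0$ be integers, possibly varying with $\alpha$, such that $\alpha\rho^{2m+2}\to0$. If*

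$$N\ge\alpha(h_m+\log a+\delta),$$

*then $\Delta(\alpha,n,N)\to0$.*

The joint laws of the $X_i$ and $Y_i$ under the two priors are also within $d_n$ of each other. The sums of Theorem 2 therefore reproduce the posterior of $(Y_1,\dots,Y_n)$ for every kernel, with a total variation error whose average under $m_\infty$ is at most $2d_n$.

## 4. THE THRESHOLD

COROLLARY 1. *Assume* (2) *and fix $0<\varepsilon<1$.*

(i) *If $n=\alpha^{\beta+o(1)}$, where $1-\frac1{2m}<\beta<1-\frac1{2m+2}$ for a fixed $m\ge1$, then $N_\varepsilon(\alpha,n)/\alpha\to h_m$.*

(ii) *If $\liminf(\log n/\log\alpha)\ge1$, then*

$$\frac{N_\varepsilon(\alpha,n)}\alpha=\log\log\alpha+\gamma+\log\frac a{2\log(1/\rho)}+o(1).$$

*When $n/\alpha\to\infty$, this equals $\log(n/\alpha)+\log\log\alpha+\gamma-\log4+o(1)$.*

Thus about $\alpha$ terms are needed for $1/2<\beta<3/4$, then $3\alpha/2$ terms up to $\beta=5/6$, then $11\alpha/6$ terms up to $\beta=7/8$, and so on. Throughout this range, the number of terms required is much larger than the number of observations.

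### 4.1. Critical sample sizes.

The step from $h_{m-1}$ to $h_m$ occurs when clusters of size $2m$ first appear in the sample. There the best error decreases continuously in $N/\alpha$.

THEOREM 3. *Fix $m\ge1$, $0<w<1$ and $0<\mu<\infty$. Suppose that $\alpha\to\infty$ and*

$$\frac{n^{2m}}{2m\,\alpha^{2m-1}}\to\mu,\qquad\frac N\alpha\to h_{m-1}+\frac wm.$$

*Then $\Delta(\alpha,n,N)\to d(\mu,\kappa_{m,w}\,\mu)$. The limit is the same if the infimum is taken over all random probability measures supported on at most $N$ points.*

This limit decreases strictly from one to zero as $w$ runs from zero to one, so it determines the limit of $N_\varepsilon/\alpha$.

These results cover every sequence satisfying (2). If Corollary 1(ii) fails, pass to a subsequence on which $n\le\alpha^\beta$ for some $\beta<1$ and each $\alpha\rho^{2m}$ converges in $[0,\infty]$. Either one of these limits is finite and positive, and Theorem 3 applies, or Theorems 1 and 2 apply with a common fixed $m$. For $m=0$, only Theorem 2 is needed.

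### 4.2. Comparison with the standard sums.

Take $n=\alpha$. Corollary 1 gives $N_\varepsilon=\alpha\{\log\log\alpha-0.336\ldots+o(1)\}$. Both sums examined by Ishwaran & Zarepour (2002) need a larger order.

The last weight of the stick-breaking truncation is $\exp(-\Gamma_{N-1}/\alpha)$, where $\Gamma_{N-1}\sim\mathrm{Gamma}(N-1)$. If $N\le(1-\delta)\alpha\log\alpha$, this atom produces a cluster of size at least $\alpha^{\delta/2}$ with probability tending to one. Under $\mathcal P$, the conditioning relation and (7) below bound the probability of a cluster larger than $3\log\alpha$ by $O(\alpha^{3/2}2^{-3\log\alpha})=o(1)$. Hence $d_n\to1$.

Under symmetric Dirichlet weights, the probability of a new value is that under $\mathcal P$ multiplied by $1-k/N$, where $k$ is the current number of distinct values. The count can therefore be obtained by deleting each new value of $\mathcal P$ with probability $k/N$. Suppose $N=o(\alpha^{3/2})$. With probability tending to one, the count either stays below $\alpha/2$ or suffers at least a constant times $\alpha^2/N\gg\sqrt\alpha$ deletions while passing from $\alpha/4$ to $\alpha/2$. The count under $\mathcal P$ is $\alpha\log2+O_p(\sqrt\alpha)$, so again $d_n\to1$.

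*Remark.* The lower bounds concern guarantees that hold for all kernels, and a particular smooth kernel may permit fewer terms. The results also have an interpretation in species sampling, since the means $\alpha q^j/j$ form the logarithmic series of Fisher, Corbet & Williams (1943). For samples from $\mathcal P$, Theorems 1 and 2 locate the largest $N$ for which the nonparametric hypothesis of at most $N$ species can be consistently rejected.

## APPENDIX: PROOFS

We first record two integrals. For $G=(1-w)L_{m-1}+wL_m$,

$$\int(1-G)\,d\nu_0=h_{m-1}+\frac wm,\qquad\int(1-G^2)\,d\nu_0=h_{m-1}+\frac wm+\frac{w(1-w)}m.\tag{4}$$

The first follows from $\int(1-L_m)\,d\nu_0=\sum_{i=1}^m\binom mi(-1)^{i-1}/i=h_m$. For the second, write $1-G^2=(1-G)+G(1-G)$. The polynomial $\{1-G(y)\}/y$ equals $(w/m)L_{m-1}(y)$ plus terms of lower degree, so orthonormality gives $\int G(1-G)\,d\nu_0=w(1-w)/m$.

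*Proof of Lemma 1:* We use the classical identity (Gradshteyn & Ryzhik 2007, §8.976)

$$L_m(y)^2=\sum_{i=0}^mc_iL_{2i}(2y),\qquad c_i=4^{-m}\binom{2i}i\binom{2m-2i}{m-i}.$$

Setting $y=0$ shows that $\sum_ic_i=1$. Let $b=a/(a+1)=(1+\rho)/2$, and define

$$r_j^{(k)}=b^j\sum_i\binom ki\binom ji(1-1/\rho)^i,\qquad r_j=\sum_{i=0}^mc_i\,r_j^{(2i)}.$$

Since $bt=a(a-1)$ and $1-1/\rho=-2/(a-1)$,

$$\sum_jr_j^{(k)}\psi_j(tx)=e^{-(1-b)tx}\sum_i\binom ki\frac{(-2ax)^i}{i!}=e^{-(a-1)x}L_k(2ax).$$

This proves (i). By convexity, it suffices to prove (ii) and (iii) for each $r^{(k)}$ with $k\le2m$.

For (ii), let $g=\{b(1-\rho)\}^{1/2}$. Then $\rho^kr_j^{(k)}$ is the coefficient of $u_1^ku_2^j$ in $(\rho u_1-gu_2)^k(gu_1+bu_2)^j$. This coefficient equals $\langle M^{\otimes(j+k)}\mathbf e,\mathbf e\rangle$, where

$$M=\begin{pmatrix}\rho&-g\\g&b\end{pmatrix}$$

and $\mathbf e$ is the unit vector proportional to the sum of all basis tensors with $k$ indices equal to 1 and $j$ indices equal to 2. The determinant of $M$ is $b$, and its squared entries sum to $1+b^2$. Its singular values are therefore $1$ and $b$, so $|\rho^kr_j^{(k)}|\le1$.

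For (iii), note that $\sum_jr_j^{(k)}z^j=(1-bz/\rho)^k/(1-bz)^{k+1}$ and $b\sqrt q=\sqrt\rho$. Hence

$$F(z):=\sum_jr_j^{(k)}q^{j/2}z^j=\frac{\rho^{-k/2}u^k}{1-\sqrt\rho\,z},\qquad u=\frac{\sqrt\rho-z}{1-\sqrt\rho\,z}.$$

The map $z\mapsto u$ is an involution of the unit disc, and $|dz/du|/|1-\sqrt\rho\,z|=1/|1-\sqrt\rho\,u|$. Integrating with respect to area gives

$$\sum_{j\ge0}\frac{(r_j^{(k)})^2q^j}{j+1}=\frac1\pi\int_{|z|<1}|F|^2=\frac{\rho^{-k}}\pi\int_{|u|<1}\frac{|u|^{2k}}{|1-\sqrt\rho\,u|^2}=\rho^{-k}\sum_{i\ge0}\frac{\rho^i}{k+i+1}.$$

Because $\rho^{-k}-1\le k(1-\rho)\rho^{-k}$ and $1/(1-\rho)\le a$, the last expression is at most

$$\sum_{i\ge0}\frac{\rho^i}{i+1}+\frac{\rho^{-k}-1}{(k+1)(1-\rho)}\le1+\log a+\rho^{-k}.$$

Remove the term $j=0$ and use $1/j\le2/(j+1)$ to obtain (iii).

Finally, by (i), (ii) and Fubini's theorem, the sum in (iv) equals

$$\int_0^\infty\{e^{-x}-e^{-ax}L_m(ax)^2\}\frac{dx}x=\log a+\int(1-L_m^2)\,d\nu_0.$$

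By (4) with $w=1$, this is $\log a+h_m$. □

*Proof of Theorem 1:* Passing to subsequences, we may assume that $m$ is constant or tends to infinity.

We first shrink the random sample so that it fits inside the observed one. Put $\eta=\min(\alpha,n)^{-1/4}$ and $t'=(1-\eta)t$, with corresponding $a'$ and $\rho'$. When $S$ is defined from $t'$, it has mean $(1-\eta)n$ and variance at most $n+n^2/\alpha$. Thus $\Pr(S>n)\to0$. For any event $A$ determined by the $C_j$, the event $A\cap\{S\le n\}$ is a randomized test based on $Y_1,\dots,Y_n$. Consequently,

$$d_n(Q)\ge{\Pr}_{\mathcal P}(A)-{\Pr}_Q(A)-o(1).\tag{5}$$

If $m$ is constant, put $m'=m$. Since $\rho=t/(a+1)^2$, we have $\rho'\ge(1-\eta)\rho$. If $m\to\infty$, put $m'=\lfloor(1-\eta)m\rfloor$. Since $\log(1/\rho)=2\operatorname{arsinh}(t^{-1/2})$ and arsinh is concave on $[0,\infty)$, we have $\log(1/\rho')\le\log(1/\rho)/(1-\eta)$. In both cases,

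$$\alpha(\rho')^{2m'}\to\infty,\qquad h_{m'}+\log a'=h_m+\log a-o(1).$$

We may therefore halve $\delta$ and drop the primes.

Define

$$U=\sum_j(1-r_j)C_j,\qquad W=\sum_j(1-r_j)^2C_j.$$

Under $\mathcal P$, Lemma 1 gives $\mathrm EU\ge N+\delta\alpha$ and

$$v:=\operatorname{var}U=\mathrm EW\le\alpha(8\log a+4\rho^{-2m})=o(\alpha^2).$$

Also $|1-r_j|\le B:=2\rho^{-2m}=o(\alpha)$. Choose $\zeta\to0$ so slowly that $v+B^2=o(\zeta\alpha^2)$, and let

$$A=\{U\ge N+\delta\alpha/2,\ W\le\zeta\alpha^2\}.$$

The inequalities of Chebyshev and Markov show that $\Pr_{\mathcal P}(A)\to1$.

Now sample from $Q$ and condition on $(Q,T)$. Let $x_k$ be the atom sizes of $TQ$. The numbers $n_k$ of visits to these atoms are independent Poisson$(tx_k)$ variables. With $\xi_k=1-r_{n_k}$, we have $U=\sum_k\xi_k$ and $W=\sum_k\xi_k^2$. By Lemma 1(i), $\mathrm E\xi_k\le1$, so $\mathrm EU\le N$. Moreover, $\operatorname{var}U\le\mathrm EW$ and $\operatorname{var}W\le B^2\mathrm EW$.

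If $\mathrm EW\le2\zeta\alpha^2$, then Chebyshev's inequality for $U$ bounds the conditional probability of $A$ by $8\zeta/\delta^2$. Otherwise $A$ implies $W\le\mathrm EW/2$, which has conditional probability at most $4B^2/\mathrm EW\le2B^2/(\zeta\alpha^2)$. Both bounds tend to zero and are free of $(Q,T)$. Thus $\Pr_Q(A)\to0$, and (5) completes the proof. □

*Proof of Lemma 2:* For a summable nonnegative sequence $\lambda$, let $\Pr_\lambda$ make the $C_j$ independent Poisson$(\alpha\lambda_j)$ variables, and put $S=\sum_jjC_j$. Let

$$\chi^2=\alpha\sum_j(\lambda_j-\lambda_j^0)^2/\lambda_j^0,$$

with $j=J$ omitted in case (b). Call $\lambda$ admissible if $\chi\to0$ and, in case (b), $\alpha\lambda_J$ is bounded.

*A local limit theorem.* Let $\phi$ and $\phi_0$ be the characteristic functions of $S$ under an admissible $\lambda$ and under $\lambda^0$. Then $|\phi_0|=e^{-V}$, where

$$V(\theta)=\alpha\sum_j\lambda_j^0(1-\cos j\theta)=\frac\alpha2\log\{1+2t(1+t)(1-\cos\theta)\}.$$

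Put $\sigma^2=n(1+t)$. For $|\theta|\le\pi$ and $\alpha\ge8$, the bound $1-\cos\theta\ge2\theta^2/\pi^2$ and the monotonicity of $(1+y/\alpha)^\alpha$ in $\alpha$ give

$$e^{-V/2}\le\{1+\sigma^2\theta^2/(2\pi^2)\}^{-2}.\tag{6}$$

By the Cauchy–Schwarz inequality, the exponents of $\phi$ and $\phi_0$ differ by at most $\chi\sqrt{2V}+K|\theta|$. Here $K$ is a constant that accounts for the index $J$. Using $|e^z-1|\le|z|e^{|z|}$, we obtain for $\chi\le1$

$$|\phi-\phi_0|\le K'(\chi+|\theta|)\,e^{-V/2}.$$

By (6), the integral of this bound over $[-\pi,\pi]$ is $O(\chi/\sigma+1/\sigma^2)=o(1/\sigma)$.

Under $\lambda^0$, $S$ is negative binomial, with probabilities $\Gamma(\alpha+l)(1-q)^\alpha q^l/\{\Gamma(\alpha)\,l!\}$. Stirling's formula for this law, together with Fourier inversion, now gives

$${\Pr}_\lambda(S=n-i)\sim(2\pi\sigma^2)^{-1/2}\tag{7}$$

for every admissible $\lambda$ and every fixed $i$.

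*The conditioned counts.* Take $\lambda_j=\lambda_j(\nu)$ and $\lambda_j^*=(\lambda_j\lambda_j^0)^{1/2}$. Both sequences are admissible. In case (a), the Hellinger affinity between the laws of $(C_j)$ given $S=n$ under $\lambda$ and $\lambda^0$ is

$$\exp\Big\{-\frac\alpha2\sum_j\Big(\sqrt{\lambda_j}-\sqrt{\lambda_j^0}\Big)^2\Big\}\,\frac{\Pr_{\lambda^*}(S=n)}{\{\Pr_\lambda(S=n)\Pr_{\lambda^0}(S=n)\}^{1/2}}.\tag{8}$$

The first factor is at least $e^{-\chi^2/2}$, and the second tends to one by (7). The total variation distance therefore tends to zero.

In case (b), the three sequences remain admissible when their $J$th entries are set to zero. By (7), the law of $C_J$ given $S=n$ converges to Poisson$(\mu')$ under $\lambda$ and to Poisson$(\mu)$ under $\lambda^0$. Given also $C_J=i$, the two laws of the remaining counts have affinity tending to one, by (8) with $n-iJ$ in place of $n$. The distance therefore tends to $d(\mu,\mu')$.

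*The number of terms.* In the construction of Section 3.1, let $C_j$ count the points with mark $j$. Before conditioning, $(C_j)_{j\ge1}$ has law $\Pr_\lambda$. The count $C_0$ is Poisson$\{\alpha\lambda_0(\nu)\}$ and is unaffected by the conditioning. Since $|\nu|=o(\alpha)$, we have $C_0=\alpha\lambda_0(\nu)+o_p(\alpha)$.

In case (b), $t\to0$, so $\sum_{j\ge1}C_j\le n=o(\alpha)$. In case (a), the conditioned law of $\sum_{j\ge1}C_j$ is within $o(1)$ of the law of the number of distinct values under $\mathcal P$. That number is a sum of independent Bernoulli variables with total mean at most $1+\alpha\log(1+t)$. By (2), it is at most $\alpha\log(1+t)+o_p(\alpha)$. Furthermore,

$$\alpha\Big|\sum_{j\ge1}\lambda_j(\nu)-\log(1+t)\Big|\le\chi\{\alpha\log(1+t)\}^{1/2}=o(\alpha).$$

As $\sum_{j\ge0}\lambda_j(\nu)=|\nu|$, in both cases there are at most $\alpha|\nu|+o_p(\alpha)$ points. This exceeds $N$ with probability $o(1)$.

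Given the points and $S=n$, the marks are multinomial with probabilities $x_k/\sum_lx_l$. Up to an event of probability $o(1)$, the conditioned $C_j$ are thus the cluster counts of a sample from $\mathcal P_N^\nu$. Given its cluster counts, the sample has the same law under either prior: the partition is uniform among those with these counts, and the distinct values are iid $H$. The lemma follows. □

*Proof of Lemma 3:* We use standard facts on the zeros of orthogonal polynomials (Szegő 1975, Chapter 3). For $w=1$, the claim about the zeros is one of them. For $w<1$, interlacing shows that $G$ alternates in sign at the zeros of $L_m$. Its sign is $(-1)^{m-1}$ at the largest of them and $(-1)^m$ at infinity. Hence $G$ has $m$ simple positive zeros.

Let $\omega_i$ be the weights of the interpolatory rule for $e^{-y}dy$ at these zeros. The polynomial $G$ is orthogonal to all polynomials of degree at most $m-2$. Division by $G$ therefore shows that the rule is exact through degree $2m-2$, and through degree $2m-1$ if $w=1$. This gives the moments of order $1\le j<2m$. Applying the rule to squared Lagrange polynomials gives $\omega_i>0$. Applying it to $\{1-G(y)\}/y$ gives the mass, by (4).

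Write $G^2=1+\sum_{j=1}^{2m}g_jx^j$, where $g_{2m}=(w/m!)^2$. By (4), every finitely supported finite measure $\nu$ satisfies

$$\int G^2d\nu=|\nu|-h_{m-1}-\frac wm-\frac{w(1-w)}m+\sum_{j=1}^{2m}g_j\Big\{\int x^jd\nu-(j-1)!\Big\}.\tag{9}$$

For $\nu_{m,w}$ the left side vanishes. Its moment of order $2m$ therefore exceeds $(2m-1)!$ by $(m!)^2(1-w)/(mw)$, as claimed.

Now let $t\to0$. Taylor expansion of $e^{-tx}$ gives $\lambda_j(\nu_{m,w})-\lambda_j^0=O(t^{2m})$ for $j<2m$, so that $D_j=O(t^{4m-j})$. It also gives the second part of (3). For $j>2m$, compact support yields $\lambda_j(\nu_{m,w})\le(Kt)^j$ for a constant $K$, and these $D_j$ sum to $O(t^{2m+1})$. □

*Proof of Lemma 4:* The Gauss rule does not overestimate the integral of a polynomial whose derivative of order $2m$ is nonnegative on $(0,\infty)$. This is because the Hermite interpolant at the nodes lies below such a polynomial. Hence $\sum_i\omega_iy_i^j\le j!$ for every $j$. Expanding the exponential gives

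$$|\nu_m^{(t)}|\le h_m+\sum_{j\ge1}(1-1/a)^j/j=h_m+\log a.$$

For $\operatorname{Re}s>0$, define

$$E(s)=\int xe^{-(s-1)x}\,d(\nu_m^{(t)}-\nu_0)=\frac1a\sum_i\omega_ie^{(1-s/a)y_i}-\frac1s.$$

Exactness through degree $2m-1$ shows that $E$ has a zero of order at least $2m$ at $s=a$. Put $\tau=1/(4m)$. The same moment inequality shows that $|E|\le2/\tau$ on the half-plane $\operatorname{Re}s\ge\tau$. Schwarz's lemma for this half-plane gives

$$|E(s)|\le\frac2\tau\,\Big|\frac{s-a}{s+a-2\tau}\Big|^{2m}.$$

Take $s=1+t-tz$ with $z=q^{-1/2}e^{i\theta}$. Then $\operatorname{Re}s\ge1+t-\sqrt{t(1+t)}\ge1/2$, and

$$\Big|\frac{s-a}{s+a}\Big|=\rho\,\Big|\frac{1-e^{i\theta}/\sqrt\rho}{1-\sqrt\rho\,e^{i\theta}}\Big|=\sqrt\rho.$$

Also $|s+a-2\tau|\ge(1-2\tau)|s+a|$ and $(1-2\tau)^{-2m}\le4$. Thus $|E(s)|\le32m\rho^m$ on this circle.

Put $e_j=\lambda_j(\nu_m^{(t)})-\lambda_j^0$. For $|z|<1/q$, we have $\sum_{j\ge1}je_jz^{j-1}=tE(1+t-tz)$. Parseval's identity on $|z|=q^{-1/2}$ now yields

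$$\sum_jD_j=\sum_jje_j^2q^{-j}\le\frac1q\sum_jj^2e_j^2q^{-(j-1)}\le\frac{t^2}q(32m\rho^m)^2.$$

Since $t^2/q=t(1+t)$, this is the stated bound. □

*Proof of Theorem 2:* Since $\rho\le e^{-2/a}$, replacing $m$ by $\min(m,\lceil a\log\alpha\rceil)$ preserves the hypotheses. We may therefore assume that $h_m+\log a=o(\alpha)$. Passing to subsequences, we may also assume that $m$ is constant or tends to infinity.

If $m$ is constant, then $t\to0$ and $t\sim4\rho$. Take $\nu=\nu_{m+1,w}$ with $w=\min(1,\delta/2)$. Its mass is at most $h_m+\delta/2$, and (3) gives $\alpha\sum_jD_j=O(\alpha t^{2m+2})\to0$. Lemma 2(a) applies.

Suppose now that $m\to\infty$. The function $\Phi(t)=\log\{t\log(1/\rho)/a\}$ tends to $\log2$ as $t\to\infty$. Put $\eta=\delta/4$, and fix $t_0$ such that $\Phi(t)-\Phi(t_0)\le\eta$ for all $t\ge t_0$. Let $t_1=\min(t,t_0)$, and use subscripts 0 and 1 for quantities computed from $t_0$ and $t_1$. Set

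$$c=t/t_1,\qquad R=(m+1)\frac{\log\rho}{\log\rho_1},\qquad m_1=\lceil(1+\eta)R\rceil.$$

Then $\alpha\rho_1^{2R}=\alpha\rho^{2m+2}\to0$. Moreover $R\to\infty$, because either $R=m+1$ or $\rho_1$ is the constant $\rho_0$.

Let $\nu$ be the sum of $x^{-1}(e^{-x}-e^{-cx})\,dx$ and the image of $\nu_{m_1}^{(t_1)}$ under $x\mapsto x/c$. The image of $\nu_0$ under this map is $x^{-1}e^{-cx}dx$. Hence the differences $\lambda_j(\nu)-\lambda_j^0$, computed at $t$, equal the corresponding differences for $\nu_{m_1}^{(t_1)}$, computed at $t_1$. Since $q\ge q_1$ and $\rho_1\le\rho_0<1$, Lemma 4 gives

$$\alpha\sum_jD_j(\nu)\le1024\,t_0(1+t_0)\;m_1^2\rho_0^{2\eta R}\;\alpha\rho_1^{2R}\to0.$$

It also gives

$$|\nu|\le\log c+\log a_1+h_{m_1}\le h_m+\log a+\Phi(t)-\Phi(t_1)+\eta+o(1).$$

The right side is at most $h_m+\log a+\delta/2+o(1)$, so Lemma 2(a) applies again. □

*Proof of Corollary 1:* In (i), $\rho=\alpha^{\beta-1+o(1)}$ and $\log a\to0$, so Theorems 1 and 2 both apply with the given $m$.

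In (ii), $\ell=\log\alpha/\{2\log(1/\rho)\}\to\infty$. For fixed $0<\eta<1$, apply Theorem 1 with $m=\lfloor(1-\eta)\ell\rfloor$ and Theorem 2 with $m=\lfloor(1+\eta)\ell\rfloor$. Letting $\eta$ and $\delta$ decrease to zero gives $N_\varepsilon/\alpha=\log(a\ell)+\gamma+o(1)$. The last assertion follows from $\log(1/\rho)\sim2/a$ as $t\to\infty$. □

*Proof of Theorem 3:* For the upper bound, fix $0<w'<w$ and apply Lemma 2(b) to $\nu_{m,w'}$ with $J=2m$. By (3), $\limsup\Delta\le d(\mu,\kappa_{m,w'}\mu)$. Now let $w'$ increase to $w$.

For the lower bound, let $Q$ be supported on at most $N$ points and put $\mu'=\kappa_{m,w}\mu$. Shrink $t$ as in the proof of Theorem 1, so that (5) holds. We still have $\alpha t^{2m}/(2m)\to\mu$.

Write $F_\mu$ for the Poisson$(\mu)$ distribution function. By the monotone likelihood ratio property, $d(\mu,\mu')=F_\mu(y)-F_{\mu'}(y)$ for some integer $y$. Choose $\zeta\to0$ with $\zeta^2\alpha t^{2m-1}\to\infty$, and let $A$ be the event that

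$$|C_j-\alpha\lambda_j^0|\le\zeta\alpha\lambda_j^0\ \ (1\le j<2m),\qquad C_{2m}\le y,\qquad C_j=0\ \ (j>2m).$$

Then $\Pr_{\mathcal P}(A)\to F_\mu(y)$.

Now sample from $Q$, condition on $(Q,T)$, and define $x_k$ and $n_k$ as before. All error terms below are uniform in the $x_k$. Each $C_j$ is a sum of independent Bernoulli variables, with mean $\Lambda_j=\sum_k\psi_j(tx_k)$ and variance at most $\Lambda_j$. If $|\Lambda_j-\alpha\lambda_j^0|>2\zeta\alpha\lambda_j^0$ for some $j<2m$, then Chebyshev's inequality bounds the conditional probability of $A$ by $3/(\zeta^2\alpha\lambda_j^0)=o(1)$.

Otherwise, consider $\nu=\alpha^{-1}\sum_ke^{-tx_k}\delta_{x_k}$. Its mass is at most $N/\alpha$. Its $j$th moment is $j!\Lambda_j/(\alpha t^j)$, which equals $(j-1)!+o(1)$ for $1\le j<2m$. Since the left side of (9) is nonnegative, its moment of order $2m$ is at least $(2m-1)!\,\kappa_{m,w}-o(1)$. In other words, $\Lambda_{2m}\ge\mu'-o(1)$.

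Let $\xi_k$ equal $0$, $1$ or $\infty$ according as $n_k$ is less than, equal to or greater than $2m$. Put $b_k=\psi_{2m}(tx_k)$, and note that $b_k\le tx_k/(2m)$. Then

$$\Pr(\xi_k\ge1)\ge b_k,\qquad\Pr(\xi_k=\infty)\ge\frac{b_k\,tx_k}{2m+1}\ge\frac{b_k^2}2.$$

Thus $\xi_k$ stochastically dominates a Poisson$(b_k)$ variable. By independence, $\sum_k\xi_k$ dominates a Poisson$(\Lambda_{2m})$ variable. Since $A$ implies $\sum_k\xi_k\le y$, its conditional probability is at most $F_{\mu'}(y)+o(1)$. By (5), $\liminf d_n(Q)\ge d(\mu,\mu')$. □
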